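\documentclass[onecolumn]{autart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage[authoryear]{natbib}

\DeclareMathOperator{\atanh}{atanh}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\begin{frontmatter}

\title{Worst-Case Exponential Error Amplification by Fixed Performance Function Resets in Event-Based Leader-Following Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how the worst-case neighborhood error of a recent event-based prescribed performance consensus protocol grows with the number $N$ of followers. The protocol widens a receiver's performance function by a fixed budget at each adverse reception. We consider a common broadcast threshold, a common decay rate for the widening, and incoming weights that sum to one. For every common tuning and every positive bound on the leader's speed, we construct networks of bounded in-degree on which a monotone leader makes a neighborhood error, its envelope, and an input exponentially large in $N$. The in-degree bound depends on the tuning and the speed, and is four above an explicit speed. These networks have cycles and exponentially small weights. On certain acyclic networks with equal weights, the amplification is still at least of order $N^{1/4}$ for sufficiently fast leaders. We also prove an upper bound, exponential in $N$ at bounded in-degree, that is independent of the weights and of the leader's range. Finally, a signed correction with a constant performance function and the same triggers yields network-independent bounds on neighborhood errors, inputs, and inter-event times.
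\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

In leader-following consensus, agents track a reference that only some of them receive \citep{Ren2008}. Event-triggered designs reduce the number of updates that this task requires \citep{Dimarogonas2012}. In the broadcasting scheme of \citet{Seyboth2013}, an agent decides when to transmit by comparing its state with the value that it last sent.

Prescribed performance control (PPC) \citep{Bechlioulis2008} and funnel control \citep{Ilchmann2002} keep an error inside an envelope that is fixed in advance. With continuous communication, such envelopes can be imposed on the neighborhood errors of a network \citep{Bechlioulis2017}. \citet{Gkesoulis2026} recently combined PPC with transmitter-local broadcasting over directed graphs. A reception can push a sampled error out of its envelope, so their receivers widen the envelope by a worst-case budget and let the widening decay. They prove that the widening is bounded. Their bound, however, is derived from the length $D$ of an interval containing all trajectories. They describe it as conservative, and their Remarks 8 and 9 indicate that small thresholds and fast decay bring the envelope close to the nominal one.

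This raises the question of whether a sharper analysis could give an envelope determined by the tuning, the leader's speed, and the in-degrees. We show that, when the followers share one tuning, it cannot. A receiver with several active neighbors widens its envelope more than necessary, almost stops, and accumulates a lag. When its neighbors fall silent, it releases that lag at a speed higher than theirs. Suitable networks compound this gain.

The closest lower bounds that we know concern string instability of linear platoons \citep{Swaroop1996,Seiler2004} and the loss of stability in growing high-order consensus networks \citep{Tegling2023}. Here the agents are single integrators and each closed loop is bounded. Positive string stability results for funnel-controlled platoons appear in \citet{Berger2024} and \citet{Trakas2026}, in settings without reception-induced resets. Amplification by alternate blocking and release is familiar from queueing networks \citep{Kumar1990}. To our knowledge, no lower bound in the network size, and no error bound independent of $D$, was available for the protocol of \citet{Gkesoulis2026}.

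We obtain three results, all for a common threshold, a common decay rate, and normalized weights. (i) For every common tuning and every leader speed bound, the worst-case neighborhood error is at least exponential in $N$ at a sufficiently large fixed in-degree, and it is not $O(D^\alpha)$ for any $\alpha<1$. The construction uses small weights; for fast leaders, a polynomial lower bound holds with equal weights. (ii) At fixed in-degree, the error is at most exponential in $N$, whatever the weights and the leader's range. (iii) A signed correction with a constant performance function removes the dependence on the network, without changing the triggers.

Section~\ref{sec:problem} recalls the protocol. Section~\ref{sec:design} constructs the amplifying networks and the modified controller, and Section~\ref{sec:analysis} proves the bounds. Section~\ref{sec:conclusion} lists what remains open.

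\section{Problem Formulation}
\label{sec:problem}

\subsection{Notation and Preliminaries}

Node $0$ is the leader and $\mathcal V:=\{1,\ldots,N\}$ is the set of followers. Follower $i$ assigns weight $a_{iq}\geq0$ to node $q$, with $a_{ii}=0$. Its in-neighbors form the set $\mathcal Q_i:=\{q:a_{iq}>0\}$, and $d:=\max_i|\mathcal Q_i|$. The weights are normalized so that $\sum_{q=0}^Na_{iq}=1$. Let $A:=[a_{ij}]_{i,j\in\mathcal V}$. Vector inequalities are componentwise, and $\one$ is a vector of ones. The following assumptions hold throughout.

\begin{assum}\label{ass:graph}
Every follower is reachable from the leader.
\end{assum}

\begin{assum}\label{ass:leader}
The leader trajectory $z_0$ is continuously differentiable, and $|\dot z_0|\leq v$ for some $v>0$.
\end{assum}

Consider the random walk that moves from $i$ to $q$ with probability $a_{iq}$. By Assumption~\ref{ass:graph}, $(I-A)^{-1}=\sum_{n\geq0}A^n$ exists. The number $H:=\|(I-A)^{-1}\|_\infty$ is the largest expected time for this walk to reach the leader.

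\subsection{Worst-Case Performance Problem}

The followers are scalar integrators $\dot z_i=u_i$. Every node broadcasts at $t=0$, and afterwards whenever $|z_q-\hat z_q|$ reaches $c>0$, where $\hat z_q$ is its last broadcast value. The continuous and sampled neighborhood errors are
\[
e_i:=z_i-\sum_qa_{iq}z_q,\qquad \hat e_i:=z_i-\sum_qa_{iq}\hat z_q .
\]
Thus $|e_i-\hat e_i|\leq c$, and the jumps of $\hat e_i$ have size at most $c$. Let $\rho_i(t):=(\rho_i^0-\rho_i^\infty)\ee^{-\ell_it}+\rho_i^\infty$, with $\rho_i^0>\rho_i^\infty>0$ and $\ell_i>0$. The protocol of \citet{Gkesoulis2026} is
\begin{equation}\label{eq:law}
u_i=-\frac{k_i}{\varrho_i}\,\phi\Big(\frac{\hat e_i}{\varrho_i}\Big),\qquad
\varrho_i:=\rho_i+s_i,\qquad
\phi(\xi):=\frac{\atanh\xi}{1-\xi^2},
\end{equation}
where $k_i>0$, $s_i(0)=0$, and, for a decay rate $\theta>0$,
\begin{equation}\label{eq:reset}
\dot s_i=-\theta s_i,\qquad
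s_i^+=\begin{cases}s_i^-+c,&|\hat e_i^+|>|\hat e_i^-|,\\ s_i^-,&\text{otherwise.}\end{cases}
\end{equation}
Simultaneous receptions count as one. A reception is \emph{adverse} in the first case of \eqref{eq:reset}.

Normalizing the weights loses no generality: dividing the weights, $\rho_i$, $s_i$, $k_i$, and the reset budget of follower $i$ by its total incoming weight leaves $u_i$ unchanged. Taking $c$ and $\theta$ common to all nodes is a restriction, which the simulations of that paper also make.

We use the following facts from Theorem~6 of \citet{Gkesoulis2026} and its proof. If $z_0$ is bounded and $|e_i(0)|<\rho_i^0$ for all $i$, then the closed loop has a unique, complete, non-Zeno solution, and $|\hat e_i|<\varrho_i$. All states stay in the smallest closed interval containing the initial states and the range of $z_0$. We denote its length by $D$. Since a leader can be brought to rest after any finite time, causality extends these facts to unbounded leaders on every finite horizon.

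The problem is to find how large $|e_i|$ can become for a given tuning and given $v$, $d$, and $N$.

In all proofs we take $\theta=1$. This is the time change $t\mapsto\theta t$, which divides $v$, $k_i$, $\ell_i$, and $u_i$ by $\theta$. Write $x_i:=|\hat e_i|$, and call $m_i:=\varrho_i-x_i>0$ the \emph{margin}. By \eqref{eq:reset}, receptions do not decrease $m_i$. Since $\xi\leq\phi(\xi)\leq\xi/(1-\xi)^2$ on $[0,1)$,
\begin{equation}\label{eq:u}
k_ix_i/\varrho_i^2\leq|u_i|\leq k_ix_i/m_i^2 .
\end{equation}
Let $\nu_q$ be the measure that puts mass $c$ at each positive broadcast time of $q$. For every interval $J$ we have $\nu_q(J)\leq c+\int_J|\dot z_q|$. For $\lambda>0$, Fubini's theorem gives
\begin{equation}\label{eq:kernel}
\int_{(0,t]}\ee^{-\lambda(t-t')}\,d\nu_q(t')
=\lambda\int_0^\infty\ee^{-\lambda\sigma}\nu_q\big((t-\sigma,t]\big)\,d\sigma .
\end{equation}
Let $r_q(t)$ denote this quantity for $\lambda=1$. Then $s_i\leq\sum_{q\in\mathcal Q_i}r_q$. If the broadcasts of $q$ in $(t_0,t]$ are at least $c/V$ apart, in particular if $|\dot z_q|\leq V$ there, then
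\begin{equation}\label{eq:r}
r_q(t)\leq\ee^{-(t-t_0)}r_q(t_0)+c+V .
\end{equation}

\section{Network and Control Design}
\label{sec:design}

The following example shows the effect that we will compound.

\begin{exmp}\label{ex:over}
A receiver with $\hat e_i\leq0$ has three in-neighbors of weight $1/3$. Each broadcasts an increase, at three distinct instants. The receptions add a total of $c$ to $x_i$ but $3c$ to $s_i$. The surplus enlarges the margin and, by \eqref{eq:u}, slows the receiver while its neighbors move away.
\end{exmp}

For the lower bounds, all followers share $k_i=k$ and $\rho_i=\rho$. We call $(c,\theta,k,\rho)$ a \emph{common tuning}, and set
\[
E:=c+2\rho^\infty+\sqrt{k/\theta},\qquad \delta:=\min\{c,\rho^\infty\}.
\]
A solution is a \emph{monotone run} if all initial states lie in $(-\delta,0]$, all $\hat e_i(0)\leq0$, and $z_0$ is nondecreasing and equals $0$ until $\rho(t)\leq2\rho^\infty$. With $\theta=1$, define
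\[
f_q:=\hat z_q-r_q,\qquad \dot w_q=r_q-w_q,\qquad w_q(0)=0 .
\]

\begin{lem}\label{lem:monotone}
Every monotone run with $\theta=1$ has the following properties.
\begin{enumerate}
\item[(a)] All states are nondecreasing, all receptions are adverse, and $x_i=-\hat e_i\leq s_i+2\rho^\infty$. Each $f_q$ is continuous, with $\dot f_q=r_q$.
\item[(b)] Two followers with identical incoming weights and different initial states never broadcast at the same positive time.
\item[(c)] If $\mathcal Q_j=\{q\}$, then $s_j=r_q$ and
\[
-2\rho^\infty\leq z_j-f_q\leq\sqrt k,\qquad |\hat z_j-f_q|\leq E,\qquad |r_j-w_q|\leq E .
\]
\end{enumerate}
\end{lem}

\begin{pf}
(a) Between receptions, $\hat e_i$ cannot cross the equilibrium $0$. While all $\hat e_i\leq0$, the states are nondecreasing, so each broadcast raises a sample by $c$ and strictly decreases $\hat e_i$ at its receivers. Induction over the events proves monotonicity and adversity. Hence $d\hat z_q=d\nu_q$, which gives the claim on $f_q$. During the leader's initial rest, all states stay in $(-\delta,0]$, so no node broadcasts and $x_i<\delta$. Afterwards, $x_i<\varrho_i\leq s_i+2\rho^\infty$.

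(b) The two followers have the same $s_i$ and therefore solve the same scalar differential equation. Its right-hand side is strictly decreasing in the state. If their initial difference is $\delta_0\in(0,c)$, their difference lies in $(0,\delta_0)$ for all $t>0$. At a common broadcast it would lie in $\delta_0+c\mathbb Z$, which is impossible.

(c) By (a), $s_j=r_q$ and $x_j=r_q-(z_j-f_q)$, so $z_j-f_q\geq-2\rho^\infty$. Whenever $z_j-f_q\geq\sqrt k$, we have $m_j\geq\sqrt k$, and \eqref{eq:u} gives $\dot z_j\leq x_j\leq r_q=\dot f_q$. As $z_j(0)\leq f_q(0)$, it follows that $z_j-f_q\leq\sqrt k$. Thus $g:=\hat z_j-f_q$ stays in $[-2\rho^\infty-c,\sqrt k]$, an interval of length $E$. Integration by parts gives
\[
r_j(t)-w_q(t)=g(t)-\ee^{-t}g(0)-\int_0^t\ee^{-(t-t')}g(t')\,dt' .
\]
This is $g(t)$ minus an average of values of $g$, so its modulus is at most $E$.
\end{pf}

The \emph{amplifier network} has stages $l=0,\ldots,n$. Stage $l$ consists of a \emph{hub}, labeled $l$, and a set $\mathcal R_l$ of \emph{relays} whose only in-neighbor is that hub. Hub $0$ is the leader. We take $|\mathcal R_0|=K_0$ and $|\mathcal R_l|=K$ for $l\geq1$. Hub $l\geq1$ receives from one of its own relays, $j_l\in\mathcal R_l$, and from all relays of the preceding stage:
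\begin{equation}\label{eq:weights}
a_{l,j_l}=1-\varepsilon_l,\qquad
a_{lj}=\varepsilon_l/|\mathcal R_{l-1}|\quad(j\in\mathcal R_{l-1}).
\end{equation}
The integer $K_0$ and the weights $\varepsilon_l\in(0,0.01]$ are chosen in Section~\ref{sec:analysis}.

List the nodes in the order hub $0$, $\mathcal R_0$, hub $1$, $\mathcal R_1,\ldots$, with $j_l$ first in $\mathcal R_l$. Starting from $z_0(0)=0$, choose initial states in $(-\delta,0]$ that strictly decrease along this list, except that $z_{j_l}(0)=z_l(0)$. Choose those of $\mathcal R_0$ independently of $n$. Then $-\delta<\hat e_i(0)\leq0$ for all $i$.

The surplus in Example~\ref{ex:over} disappears if the receiver stores the actual jump together with its sign. We therefore also consider the \emph{signed correction}
\begin{equation}\label{eq:signed}
\begin{gathered}
\zeta_i(0)=\hat e_i(0),\qquad \dot\zeta_i=-\theta\zeta_i,\qquad
\zeta_i^+=\zeta_i^-+\hat e_i^+-\hat e_i^-,\\
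u_i=-\psi_i(\hat e_i-\zeta_i),\qquad
\psi_i(y):=\frac{k_i}{\rho_i^\infty}\,\phi\Big(\frac{y}{\rho_i^\infty}\Big).
\end{gathered}
\end{equation}
It uses the same triggers and the same information as \eqref{eq:law}--\eqref{eq:reset}. Shifting a funnel error by a decaying auxiliary state is a known device; \citet{Schaa2026} use it to compensate for a held input. Our contribution concerning \eqref{eq:signed} is the network analysis.

\section{Stability and Performance Analysis}
\label{sec:analysis}

The first result shows that no common tuning prevents exponential amplification.

\begin{thm}\label{thm:lower}
Fix a common tuning of \eqref{eq:law}--\eqref{eq:reset}, a speed $v>0$, and an integer $K\geq3$. There are an integer $K_0\geq K$ and a constant $C$, depending only on these data, with $K_0=K$ if $v\geq500\theta E$, such that the following holds.

For every $n\geq1$, some amplifier network with $N=K_0+(K+1)n$ followers and $d=K_0+1$ has a monotone run with a bounded leader of speed at most $v$ in which
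\begin{enumerate}
\item[(i)] at some time, every $i\in\mathcal R_n$ satisfies
\[
\min\{|e_i|,s_i\}\geq\kappa_n\frac v\theta,\qquad
\kappa_n:=\frac25\Big(\frac{2K}5\Big)^n;
\]
\item[(ii)] hub $n$ has an inter-event time at most $c/(\kappa_nv)$, and $\sup_t|u_n(t)|\geq\kappa_nv$;
\item[(iii)] $D+H\leq Cn(1000K)^n$.
\end{enumerate}
\end{thm}

\begin{pf}
Each stage stores a slowly varying quantity $M_l$. We show that, at a suitable value of $M_l$, the stage is fast when its predecessor is slow and slow when its predecessor is fast. The leader then uses the stages already prepared to prepare the next one.

\emph{Reduced description:}
Let $S_l:=\sum_{j\in\mathcal R_l}r_j$. For $l\geq1$, define
\[
M_l:=\varepsilon_l(f_{l-1}-f_l)+E,\qquad\text{so that}\qquad
\dot M_l=\varepsilon_l(r_{l-1}-r_l).
\]
By Lemma~\ref{lem:monotone}(c), $\sum_qa_{lq}\hat z_q$ is within $E$ of $\varepsilon_lf_{l-1}+(1-\varepsilon_l)f_l$. Also $z_l-f_l-r_l\in[0,c]$. Hence
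\begin{equation}\label{eq:M}
M_l-3E\leq x_l+r_l\leq M_l .
\end{equation}
In particular, $x_l,r_l\in[0,M_l]$. Lemma~\ref{lem:monotone}(b) and (c) give
\begin{equation}\label{eq:S}
S_{l-1}\leq s_l\leq S_{l-1}+w_l+E,\qquad |S_l-Kw_l|\leq KE .
\end{equation}
We deduce that
\begin{equation}\label{eq:release}
r_l+w_l\geq M_l-S_{l-1}-5E,\qquad w_l\leq2M_l .
\end{equation}
The first inequality combines \eqref{eq:M}, \eqref{eq:S}, and $x_l\leq s_l+E$. The second holds initially and is preserved because
$\frac d{dt}(2M_l-w_l)\geq w_l-(1+2\varepsilon_l)r_l\geq-(2M_l-w_l)$.

Define the levels
\[
\Lambda_0:=\max\{v,\,500E,\,320k/v\},\qquad \Lambda_l:=(2K/5)^l\Lambda_0 .
\]
Then $E\leq0.002\Lambda_l$ for all $l$. We say that stage $l$ is
\begin{itemize}
\item \emph{on} if $S_l\geq1.1\Lambda_{l+1}=0.44K\Lambda_l$;
\item \emph{off} if $S_l\leq0.02\Lambda_{l+1}=0.008K\Lambda_l$;
\item \emph{charged} if $l\geq1$ and $|M_l-\Lambda_l|\leq0.02\Lambda_l$.
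\end{itemize}
For $l\geq1$, \eqref{eq:S} shows that
\begin{equation}\label{eq:onoff}
\text{on}\ \Rightarrow\ w_l\geq0.438\Lambda_l,\qquad
\text{off}\ \Rightarrow\ w_l\leq0.01\Lambda_l .
\end{equation}

\emph{Driving stage $0$:}
We choose $K_0$ and a time $\tau_0$, independent of $n$, with the following property. After the initial rest, stage $0$ is on whenever $\dot z_0=v$ has held for the last $\tau_0$ time units, and off whenever $\dot z_0=0$ has. Note that $r_0,w_0\leq v+c$ by \eqref{eq:r}.

If $v\geq500E$, then $\Lambda_0=v$; take $K_0=K$ and $\tau_0=10$. After a time $\tau$ at speed $v$, \eqref{eq:kernel} gives $r_0\geq v(1-\ee^{-\tau})-c$, and thus $w_0\geq v(1-(1+\tau)\ee^{-\tau})-c$. After a time $\tau$ at rest, $w_0\leq(v+c)(1+\tau)\ee^{-\tau}$. Since $|S_0-Kw_0|\leq KE$, both claims hold for $\tau\geq10$.

Otherwise, let $X:=v+3E$. For $j\in\mathcal R_0$, Lemma~\ref{lem:monotone} shows that $z_0-\hat z_j$, $x_j$, $\varrho_j$, and $r_j$ lie in $[0,X]$ after the initial rest. Hence $j$ broadcasts in every interval of length $2X/v$ on which $\dot z_0=v$, and $r_j\geq c\,\ee^{-2X/v}$ at its end. Any $K_0\geq\max\{K,\,1.1\Lambda_1\ee^{2X/v}/c\}$ therefore turns the stage on. While the leader rests, \eqref{eq:u} gives $\dot x_j\leq-kx_j/X^2$. Relay $j$ broadcasts only at points of $z_j(0)+c\mathbb Z$, where $-c<z_j(0)<0$, and $\hat z_0\in c\mathbb Z$. So it is silent once $x_j<|z_j(0)|$, after which $r_j$ decays exponentially. This yields a $\tau_0$ independent of $n$.

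\emph{Inversion:}
Let $l\geq1$. Suppose that $M_l\leq1.02\Lambda_l$ and that stage $l-1$ is on throughout $[t_0,t_0+\tau]$. By \eqref{eq:M} and \eqref{eq:S}, $m_l\geq S_{l-1}-M_l\geq0.08\Lambda_l$. Then \eqref{eq:u} and \eqref{eq:r} give
\begin{equation}\label{eq:freeze}
u_l\leq\frac{160k}{\Lambda_l}\leq\min\Big\{E,\frac v2\Big\},\qquad
r_l(t_0+\tau)\leq1.02\Lambda_l\ee^{-\tau}+2E .
\end{equation}
Since $w_l(t_0)\leq2.04\Lambda_l$, we get $w_l(t_0+\tau)\leq1.02\Lambda_l(2+\tau)\ee^{-\tau}+2E$. For $\tau\geq10$ this gives $S_l\leq K(0.001\Lambda_l+3E)$, so stage $l$ is off.

Suppose instead that stage $l$ is charged and stage $l-1$ is off throughout the interval. By \eqref{eq:release}, $r_l+w_l\geq0.95\Lambda_l$, so $\dot w_l\geq0.95\Lambda_l-2w_l$. For $\tau\geq10$ we get $w_l\geq0.47\Lambda_l$, so stage $l$ is on.

Let $\tau_*:=1+\tau_0+10n$. As long as stages $1,\ldots,l$ remain charged, the leader can thus put stage $l$ in either state within time $\tau_*$ and keep it there. It changes its velocity linearly, in one time unit, to $0$ or $v$, according to the desired state and the parity of $l$. We now fix
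\[
\varepsilon_l:=\frac{(1000K)^{l-n}}{100\,\tau_*},\qquad l=1,\ldots,n .
\]

\emph{Comparison of consecutive stages:}
Let $P_l:=M_l+\varepsilon_lw_l/2$. By \eqref{eq:M} and \eqref{eq:release}, $M_l\leq P_l\leq1.01M_l$ and
\begin{equation}\label{eq:P}
\dot P_l=\varepsilon_l\Big(r_{l-1}-\frac{r_l+w_l}2\Big)\geq-1.5\,\varepsilon_lP_l .
\end{equation}
For $l\geq2$, put $Y:=P_{l-1}+E$. Using $r_{l-1}\leq P_{l-1}$, $S_{l-1}\leq K(2P_{l-1}+E)$, and \eqref{eq:release}, we obtain
\[
\dot P_l\leq\varepsilon_l\big((K+1)Y-0.49P_l\big).
\]
If $P_l\geq3KY$, then $\dot P_l\leq-0.13K\varepsilon_lY<-4.5K\varepsilon_{l-1}Y\leq3K\dot Y$. Since $P_l(0)\leq2E$, it follows that $P_l\leq3KY$ at all times. In particular,
\begin{equation}\label{eq:over}
\text{stage $l-1$ charged}\ \Rightarrow\ P_l\leq8\Lambda_l .
\end{equation}

\emph{The leader trajectory:}
After its initial rest, the leader runs through phases $1,\ldots,n+1$. At the start of phase $l\leq n$, it steers stage $l-1$ on if $M_l<\Lambda_l$, and off otherwise. The phase ends as soon as $M_l=\Lambda_l$, even if the switching is unfinished. In phase $n+1$, which lasts $\tau_*$, the leader steers stage $n$ on. It then comes to rest in one time unit. The closed loop is causal and deterministic, so this defines a continuously differentiable function of time with $0\leq\dot z_0\leq v$.

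\emph{Lengths of the phases:}
Suppose that stages $1,\ldots,l-1$ have remained charged and that phase $l\leq n$ has lasted for a time $\tau_*+\tau$. Let $J$ be the last $\tau$ time units, during which stage $l-1$ is in the selected state.

Phase $1$ starts with $M_1\leq2E<\Lambda_1$. On $J$, the function $f_0$ increases by at least $v\tau-v-2c$. By \eqref{eq:freeze}, $f_1$ increases by at most $v\tau/2+c+\Lambda_1$. As $0\leq M_1\leq\Lambda_1$, we get $\Lambda_1/\varepsilon_1\geq v\tau/2-2\Lambda_1$. Thus $\tau\leq3\Lambda_1/(v\varepsilon_1)$.

Next let $l\geq2$ and $M_l\leq\Lambda_l$ during the phase. From $r_{l-1}=w_{l-1}+\dot w_{l-1}$ and \eqref{eq:onoff}, we have $\int_Jr_{l-1}\geq(0.438\tau-2.04)\Lambda_{l-1}$. From \eqref{eq:freeze}, $\int_Jr_l\leq1.02\Lambda_l+2E\tau$. Therefore
\[
\Lambda_l/\varepsilon_l\geq0.434\Lambda_{l-1}\tau-3\Lambda_l,
\]
which gives $\tau\leq K/\varepsilon_l$.

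Finally, let $l\geq2$ and $M_l\geq\Lambda_l$ during the phase. On $J$, \eqref{eq:release} gives $r_l+w_l\geq0.97\Lambda_l$, and \eqref{eq:onoff} gives $\int_Jr_{l-1}\leq0.01\Lambda_l(\tau+1)$. Integrating \eqref{eq:P} and using \eqref{eq:over},
\[
0\leq8\Lambda_l+\varepsilon_l\Lambda_l(0.01-0.475\tau),
\]
so $\tau\leq17/\varepsilon_l$. In both cases, a phase $l\in\{2,\ldots,n\}$ lasts at most $7K/\varepsilon_l$.

\emph{Persistence of the charges:}
Suppose that, before phase $n+1$ ends, some stage $l$ whose phase is over reaches $|M_l-\Lambda_l|=0.02\Lambda_l$. Consider the first such instant. Until then the preceding estimates apply, so the time elapsed since phase $l$ ended is at most
\[
\tau_*+\sum_{l'=l+1}^n\frac{7K}{\varepsilon_{l'}}
\leq\Big(0.01+\frac{7K}{1000K-1}\Big)\frac1{\varepsilon_l}
\leq\frac{0.018}{\varepsilon_l}.
\]
During this time, $|\dot M_l|\leq\varepsilon_l\max\{r_{l-1},r_l\}\leq1.02\,\varepsilon_l\Lambda_l$. Hence $|M_l-\Lambda_l|<0.019\Lambda_l$, a contradiction. All phases therefore terminate, and stage $n$ is on at the end of phase $n+1$.

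\emph{Error, input, and range bounds:}
By \eqref{eq:onoff} and the definition of $w_n$, we have $r_n\geq0.438\Lambda_n$ at some time. At that time, Lemma~\ref{lem:monotone}(c) gives $s_i=r_n$ and $|e_i|\geq\hat z_n-z_i\geq r_n-E$ for $i\in\mathcal R_n$. Since $0.4\Lambda_n\geq\kappa_nv$, this proves (i).

If all inter-event times of hub $n$ were at least $c/(0.4\Lambda_n)$, then \eqref{eq:r} would give $r_n\leq0.402\Lambda_n$. So the hub covers the distance $c$ in a shorter time, which proves (ii).

The leader moves for a time $O(1/\varepsilon_1)$, so $D=O(1/\varepsilon_1)$. In two steps, the random walk passes from hub $l$ to hub $l-1$ with probability $\varepsilon_l$ and otherwise returns. Thus $H=1+\sum_l2/\varepsilon_l$. As $1/\varepsilon_1=O(n(1000K)^n)$, (iii) follows.
\end{pf}

\begin{rem}\label{rem:power}
Theorem~\ref{thm:lower} is consistent with the theorem of \citet{Gkesoulis2026}, but limits how far it can be improved. The followers in (i) have one in-neighbor, so the limiting envelope in Remark~8 of that paper is $\rho+2c$. No common tuning comes within a fixed distance of it on all networks of sufficiently large fixed in-degree. Moreover, given $\alpha<1$, choose $K$ with $2K/5>(1000K)^\alpha$. Then $\max_i\sup_t|e_i|/(D+H)^\alpha\to\infty$ while the tuning, $v$, and $d$ stay fixed. The exponent of $D$ in the elementary bound $|e_i|\leq D$ therefore cannot be lowered, even with a constant depending on those data.
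\end{rem}

Unbounded amplification requires neither cycles nor small weights. In the \emph{layered network} there are layers $0,\ldots,n$ of three followers each. Layer $0$ receives from the leader. Every other follower receives from the three members of the preceding layer, with weights $1/3$.

\begin{prop}\label{prop:layers}
There is an absolute constant $\kappa>0$ with the following property. Fix a common tuning of \eqref{eq:law}--\eqref{eq:reset}, and let $n=\mu^4$ for an integer $\mu\geq2$. For all sufficiently large $v$, depending on $n$ and the tuning, the layered network has a monotone run with a bounded leader of speed at most $v$ in which $|e_i(t)|\geq\kappa N^{1/4}v/\theta$ for some $i$ and $t$.
\end{prop}

\begin{pf}
\emph{A focusing signal:}
Let $p=d/dt$ and $T(p):=(1-2p)/(1+p)$, acting on trigonometric polynomials. Consider the Fej\'er kernel
\[
F(t):=\sum_{|j|<\mu}(1-|j|/\mu)\,\ee^{\ii\omega_jt},\qquad \omega_j:=j/\mu^2 .
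\]
It satisfies $F\geq0$ and $F(0)=\mu$, and $\sum_j|\omega_j|\leq1$. We compare powers of $T^{-1}$ with Gaussians, as is classical for difference schemes \citep{Thomee1965}. For $|\omega|\leq1$,
\[
|T(\ii\omega)^{-1}|\leq\ee^{-\omega^2/4},\qquad
T(\ii\omega)^{-1}=\ee^{3\ii\omega-3\omega^2/2}+O(|\omega|^3).
\]
Hence $T(\ii\omega)^{-l}$ differs from $\ee^{l(3\ii\omega-3\omega^2/2)}$ by $O(l|\omega|^3\ee^{-(l-1)\omega^2/4})=O(|\omega|)$, uniformly in $l$. The Gaussian multiplier preserves nonnegativity. Also $\sum_j\ee^{-n\omega_j^2/4}\leq\sum_{j\in\mathbb Z}\ee^{-j^2/4}$. So there is an absolute constant $C_0\geq2$ such that
\[
T^{-l}F\geq1-C_0\quad(0\leq l\leq n),\qquad |(1+p)T^{-n}F|\leq C_0 .
\]
Put $b:=v/(2C_0)$, assume $b\geq1$, and let $g_l:=b(C_0+T^{l-n}F)\geq b$. Choose distinct initial states in $(-\delta,0)$ that decrease from layer to layer. After the initial rest and a transition, let $\dot z_0=(1+p)g_0\in[0,v]$. Define
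\[
Z_0:=z_0-g_0,\qquad Z_{l+1}:=Z_l-3(1+p)^{-1}g_l .
\]
Then $\dot Z_l=g_l$ for large $t$.

\emph{Tracking by the closed loop:}
In this step, $O(\cdot)$ refers to all sufficiently large $t$, with constants that may depend on $n$ and the tuning but not on $v$. We claim that $z_i=Z_l+O(1)$ in layer $l$. For $l=0$ this follows from Lemma~\ref{lem:monotone}(c), because $r_0=g_0+O(1)$.

Assume the claim for layer $l<n$. Let $y=Z_l+O(1)$ be the mean of its three samples, and let $i$ belong to layer $l+1$. By Lemma~\ref{lem:monotone}(b) and integration by parts,
\[
s_i=3\int_{(0,t]}\ee^{-(t-t')}\,dy(t')=3(1+p)^{-1}g_l+O(1).
\]
Therefore $m_i=\rho+s_i-y+z_i=z_i-Z_{l+1}+O(1)$. Since $m_i>0$, this bounds $z_i-Z_{l+1}$ from below. Since $x_i=O(b)$, \eqref{eq:u} gives $\dot z_i\leq b/2\leq\dot Z_{l+1}-b/2$ whenever $m_i$ exceeds a constant independent of $v$. This gives the upper bound and proves the claim.

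In layer $n$ we thus have
\[
-e_i=Z_{n-1}-Z_n+O(1)=3b\big(C_0+(1-2p)^{-1}F\big)+O(1).
\]
At multiples of the period, $(1-2p)^{-1}F\geq\mu-2\sum_j|\omega_j|\geq\mu-2$. Hence $|e_i|\geq3b\mu-O(1)\geq b\mu$ at some time if $v$ is large. Stop the leader afterwards, and note that $N=3(\mu^4+1)$.
\end{pf}

The next result shows that no choice of weights makes the growth worse than exponential. It does not require a bounded leader.

\begin{thm}\label{thm:upper}
Consider \eqref{eq:law}--\eqref{eq:reset} with $|e_i(0)|<\rho_i^0$ for all $i$. Define
\[
E_0:=c+\max_i\big(\rho_i^0+\sqrt{k_i/\theta}\big),\qquad
V_0:=\frac v\theta+E_0,\qquad
\Gamma:=\min\{(22d)^N,\,11dH\}.
\]
Then, for all $i\in\mathcal V$ and $t\geq0$,
\[
|e_i(t)|\leq\Gamma V_0,\qquad s_i(t)\leq2d\,\Gamma V_0,\qquad |z_i(t)-z_0(t)|\leq11dHV_0 .
\]
\end{thm}

\begin{pf}
Call node $q$ \emph{$V$-regular} if $\nu_q((t,t+\tau])\leq V(1+\tau)$ for all $t,\tau\geq0$. This is a burstiness constraint in the sense of \citet{Cruz1991}. The leader is $V_0$-regular. We will successively treat followers as additional leaders.

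\emph{Bounded errors imply regularity:}
Suppose that $x_i\leq X$ at all times. Put $\beta:=\sqrt{k_i}$ and $\bar m:=\min\{m_i,\beta\}$. Between receptions, $\dot m_i=\dot\rho_i-s_i+|u_i|$. If $m_i\geq\beta$, then $|u_i|\leq X$ by \eqref{eq:u}. If $m_i<\beta$, then $s_i\leq X+\beta$. Thus, almost everywhere,
\[
|u_i|\leq\dot{\bar m}-\dot\rho_i+X+\beta .
\]
The function $\bar m$ lies in $[0,\beta]$ and has no downward jumps. Integration gives $\nu_i((t,t+\tau])\leq c+\beta+\rho_i^0+(X+\beta)\tau$. So $i$ is $(X+E_0)$-regular.

\emph{A bound on a subnetwork:}
Let $\mathcal F\subseteq\mathcal V$ be nonempty, and suppose that all nodes outside $\mathcal F$ are $V$-regular, where $V\geq V_0$. Let $A_{\mathcal F}$ be the corresponding principal submatrix of $A$, and set $G:=(I-A_{\mathcal F})^{-1}\geq0$ and $h:=\|G\|_\infty\geq1$. We claim that
\begin{equation}\label{eq:green}
Gx_{\mathcal F}(t)\leq10dhV\,\one\qquad\text{for all }t\geq0 .
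\end{equation}
Fix $t$ and $\lambda:=1/(2dh+1)$. Let $n_q$ be the quantity \eqref{eq:kernel}, and let $\bar n:=\max_qn_q$. For $q\notin\mathcal F$, regularity gives $n_q\leq V(1+1/\lambda)\leq4dhV$. For $i\in\mathcal F$, \eqref{eq:kernel} gives $n_i\leq c+\int_0^t\ee^{-\lambda(t-t')}|u_i|\,dt'$.

The error $x_i$ decreases at rate $|u_i|$ between receptions, and a broadcast of $q$ increases it by at most $a_{iq}c$. Integrating against $\ee^{-\lambda(t-t')}$ yields
\[
x_i(t)+n_i\leq c+\sum_qa_{iq}n_q+\ee^{-\lambda t}x_i(0)
+\lambda\int_0^t\ee^{-\lambda(t-t')}x_i(t')\,dt' .
\]
Now $x_i\leq\rho_i^0+\sum_{q\in\mathcal Q_i}r_q$ and $\int_0^t\ee^{-\lambda(t-t')}r_q\,dt'\leq n_q/(1-\lambda)$. Since $d\lambda/(1-\lambda)=1/(2h)$, we obtain
\[
x_{\mathcal F}+(I-A_{\mathcal F})n_{\mathcal F}
\leq\Big(E_0+\frac{\bar n}{2h}\Big)\one+4dhV(I-A_{\mathcal F})\one .
\]
Multiplication by $G$ gives $Gx_{\mathcal F}+n_{\mathcal F}\leq(5dhV+\bar n/2)\one$. Hence $\bar n\leq10dhV$, and \eqref{eq:green} follows.

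Take $\mathcal F=\mathcal V$ and $V=V_0$. Since $G\geq I$, we get $x_i+E_0\leq11dHV_0$. Since $z-z_0\one=Ge$ and $|e_j|\leq x_j+c$, we also get the stated bound on $|z_i-z_0|$.

\emph{Elimination of the weights:}
The entry $G_{ij}$ is the expected number of visits to $j$, starting from $i$, before the walk leaves $\mathcal F$. Therefore $G_{ij}\leq G_{jj}$ and $h\leq\operatorname{tr}G$. Order the diagonal entries as $\gamma_1\geq\gamma_2\geq\cdots$. Some index $\mu$ satisfies $\gamma_\mu\geq2^{-\mu}h$, since otherwise $\operatorname{tr}G<h$. For the $\mu$ followers with the largest diagonal entries, \eqref{eq:green} gives
\[
x_j+E_0\leq10d\,2^\mu V+V\leq(22d)^\mu V
\]
at all times. These followers are thus $(22d)^\mu V$-regular. Remove them from $\mathcal F$, replace $V$ by $(22d)^\mu V$, and repeat.

Starting from $\mathcal F=\mathcal V$, the exponents sum to $N$. Together with the preceding step, this proves $x_i+E_0\leq\Gamma V_0$, and so $|e_i|\leq\Gamma V_0$. All nodes are then $\Gamma V_0$-regular. By \eqref{eq:kernel}, $r_q\leq2\Gamma V_0$, which bounds $s_i$.
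\end{pf}

\begin{rem}
Fix a common tuning and $v$. Let $d_0\geq K_0+1$, with $K_0$ from Theorem~\ref{thm:lower} for $K=3$; thus $d_0=4$ suffices if $v\geq500\theta E$. By Theorems~\ref{thm:lower} and~\ref{thm:upper}, the worst-case neighborhood error over networks with $N$ followers and $d\leq d_0$ is $\exp(\Theta(N))$. Intermediate values of $N$ are covered by adding followers that have no out-neighbors. On acyclic networks $H\leq N$, so cycles are necessary for exponential growth. By Remark~\ref{rem:power}, the exponent of $H$ in Theorem~\ref{thm:upper} cannot be lowered for all $d$.
\end{rem}

The last result shows that the amplification is not forced by the broadcasting rule.

\begin{thm}\label{thm:signed}
Consider \eqref{eq:signed} with arbitrary initial states, and let $V:=\max\{v,\,\theta\max_i|e_i(0)|\}$. The closed loop has a unique complete solution, and every inter-event time of every node is at least $c/V$. Moreover, for all $i\in\mathcal V$ and $t\geq0$,
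\[
|u_i(t)|\leq V+\theta c,\qquad
|e_i(t)|<\rho_i^\infty+2c+\frac V\theta,\qquad
\limsup_{t\to\infty}|e_i(t)|\leq\rho_i^\infty+2c+\frac v\theta .
\]
\end{thm}

\begin{pf}
\emph{Local well-posedness:}
The signal $y_i:=\hat e_i-\zeta_i$ is continuous, with $y_i(0)=0$ and $\dot y_i=-\psi_i(y_i)+\zeta_i$. The function $\psi_i$ is odd, is unbounded at $\pm\rho_i^\infty$, and satisfies $\psi_i'\geq\psi_i'(0)>0$. Hence
\begin{equation}\label{eq:y}
|u_i(t)|=|\psi_i(y_i(t))|\leq\sup_{[0,t]}|\zeta_i|,\qquad |y_i(t)|<\rho_i^\infty .
\end{equation}
The solution therefore extends uniquely from each broadcast instant to the next.

\emph{Time shifts:}
Let $\Phi_i(t):=z_i(0)-\int_0^t\zeta_i$, and extend $z_i$ and $\Phi_i$ by the constant $z_i(0)$ to $t<0$. Then $\dot z_i=-\psi_i(z_i-\Phi_i)$ at all times. Write $\nabla_\sigma g(t):=g(t)-g(t-\sigma)$. By the mean value theorem,
\begin{equation}\label{eq:shift}
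\frac d{dt}\nabla_\sigma z_i=-\alpha(t)\big(\nabla_\sigma z_i-\nabla_\sigma\Phi_i\big),\qquad \nabla_\sigma z_i(0)=0,
\end{equation}
where $\alpha\geq\psi_i'(0)$ is locally bounded. Also $|\zeta_i|\leq|e_i(0)|\ee^{-t}+\sum_qa_{iq}r_q$, and Fubini's theorem gives
\begin{equation}\label{eq:window}
\int_{t-\sigma}^tr_q=\int_0^\infty\ee^{-a}\,\nu_q\big((t-a-\sigma,\,t-a]\big)\,da .
\end{equation}

\emph{Inheritance of the dwell time:}
Put $\tau:=c/V$. Suppose that $t^*$ is the first instant at which some node broadcasts less than $\tau$ after its previous broadcast. This node is a follower $i$.

Define $\bar r_q$ like $r_q$, with additional masses $c$ at $0,-\tau,-2\tau,\ldots$ For $t\geq0$ these contribute $c\,\ee^{-t}/(1-\ee^{-\tau})\geq V\ee^{-t}$. Hence $|\zeta_i|\leq\sum_qa_{iq}\bar r_q$. Before $t^*$, the masses defining each $\bar r_q$ are at least $\tau$ apart. So \eqref{eq:window}, applied to $\bar r_q$, gives $|\nabla_\sigma\Phi_i|\leq c$ on $[0,t^*]$ for every $\sigma\leq\tau$. By \eqref{eq:shift},
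\[
|\nabla_\sigma z_i(t^*)|\leq c\Big(1-\exp\Big(-\int_0^{t^*}\alpha\Big)\Big)<c .
\]
This contradicts the choice of $t^*$. All inter-event times are thus at least $\tau$, and the solution is complete. Moreover, $|\zeta_i|\leq c/(1-\ee^{-\tau})\leq c+V$. With \eqref{eq:y}, this proves the first two bounds.

\emph{Steady-state bound:}
Let $\tau_q>0$ be the minimum of $c/v$ and the lower limit of the inter-event times of $q$. Take $\tau_q=c/v$ if $q$ broadcasts finitely often. For the leader this number is $c/v$. Suppose that $\underline\tau:=\min_q\tau_q<c/v$. By Assumption~\ref{ass:graph}, some follower $i$ with $\tau_i=\underline\tau$ has an in-neighbor $q'$ with $\tau_{q'}>\underline\tau$.

The functions $I_q(\sigma):=\limsup_{t\to\infty}\int_{t-\sigma}^tr_q$ are Lipschitz, since $r_q$ is bounded. By \eqref{eq:window}, $I_q(\sigma)\leq c$ for $\sigma<\tau_q$, so $I_q(\underline\tau)\leq c$ for every $q$. Fix $\tau'\in(\underline\tau,\tau_{q'})$. For $q=q'$, $\sigma=\underline\tau$, and large $t$, the integrand on the right of \eqref{eq:window} vanishes on a subset of $[0,\tau']$ of measure at least $\tau'-\underline\tau$. Thus $I_{q'}(\underline\tau)<c$.

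By continuity, $\sum_qa_{iq}I_q(\sigma')<c$ for some $\sigma'\in(\underline\tau,c/v)$. Equation \eqref{eq:shift} then gives $\limsup_{t\to\infty}\sup_{0<\sigma\leq\sigma'}|\nabla_\sigma z_i(t)|<c$. Hence $\tau_i\geq\sigma'$, a contradiction. So all $\tau_q=c/v$, and \eqref{eq:r} gives $\limsup_{t\to\infty}|\zeta_i|\leq c+v$. This proves the last bound.
\end{pf}

\begin{rem}
Theorem~\ref{thm:signed} uses the constant width $\rho_i^\infty$ and does not prescribe a decay rate for large initial errors. On the networks and leaders of Theorem~\ref{thm:lower}, it keeps every neighborhood error below $\rho^\infty+2c+\max\{v/\theta,\delta\}$ for all $n$.
\end{rem}

\section{Conclusion}
\label{sec:conclusion}

For a common tuning and a sufficiently large fixed in-degree, resetting performance functions by the worst-case budget produces a worst-case neighborhood error of order $\exp(\Theta(N))$. A signed correction with a constant performance function avoids this growth under the same triggers. The base of the exponential is not determined here. For acyclic networks with equal weights and in-degree three, a gap remains between the orders $N^{1/4}$ and $N$. Node-dependent thresholds and decay rates are not covered.

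\end{document}
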